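# On the computational price of robust depth-based classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Depth-based classifiers are meant to resist outliers, to be computable, and to approach the Bayes risk for arbitrary elliptic populations without a curse of dimensionality. This article determines how far these aims are compatible. Suppose that each class density is a function of its projection depth with at most $k$ monotone pieces, and that a fraction $\varepsilon$ of the training data is corrupted. With polynomially many observations and unlimited computing, the optimal excess risk is of order $\varepsilon$, whatever the dimension and whatever $k$. We construct a polynomial time classifier with excess risk $O(k\varepsilon\log^4(1/\varepsilon))$, which needs neither smoothness nor moments of positive order. We then show that the factor $k$ is essentially unavoidable, unless worst-case lattice problems have efficient quantum algorithms. In particular, a vanishing fraction of outliers can reduce every efficient classifier to guessing, on two spherical populations that can be classified almost perfectly from clean data.

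**Keywords** Bayes risk · Continuous learning with errors · Data depth · Elliptic symmetry · Huber contamination · Information–computation gap · Spatial sign

## 1 Introduction

Data depth offers a way to reduce a multivariate classification problem to univariate ones. Ghosh and Chaudhuri (2005) developed this idea for elliptic populations, and many variants have followed (see, e.g., Li et al. 2012; Paindaveine and Van Bever 2015; Hubert et al. 2017). Dutta and Ghosh (2012) used projection depth (PD; see Zuo and Serfling 2000). They showed that the Bayes rule for any elliptic populations, unimodal or not, is determined by the depths and their univariate densities, and they proved that a plug-in version is consistent. They argued that the resulting method is robust, tractable and free of the curse of dimensionality. Their theorems, however, concern clean data in a fixed dimension. This leaves open whether any classifier has all these properties at once.

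Recent work on parameter estimation suggests a positive answer. Chen et al. (2018) found the optimal robust rates for scatter matrices. Diakonikolas et al. (2016) learned a contaminated normal distribution in polynomial time, losing only logarithmic factors in the error. Novikov et al. (2023) and Novikov (2025) gave efficient robust estimates of elliptic location and scatter. But such estimates do not suffice for classification. If a population lies on a sufficiently thin shell, an error of order $\varepsilon$ in its center moves almost all of the fitted distribution off that shell.

We show that the answer is governed by the number $k$ of monotone pieces of the function linking depth to density. Table 1 summarizes the result. Its main content is the last entry, for which we prove both the upper and the lower bound.

**Table 1** Order of the best worst-case excess risk with polynomially many observations

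| | No outliers | Fraction $\varepsilon$ of outliers |
|---|---|---|
| Unlimited computing | arbitrarily small | $\varepsilon$ |
| Polynomial time | arbitrarily small | $\min\{1,k\varepsilon\}$ |

The last entry holds up to subpolynomial factors, and its lower bound assumes that lattice problems are hard (Corollary 1).

An elliptic density on $\mathbb R^d$, $d\ge2$, has the form
$$f(x)=|\Sigma|^{-1/2}g(R(x)),\qquad R(x)=\{(x-\mu)'\Sigma^{-1}(x-\mu)\}^{1/2}.$$
Equivalently, $X=\mu+R\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and independent of $R=R(X)$. The PD of $x$ is $\{1+R(x)/C_F\}^{-1}$ for a constant $C_F$ (Dutta and Ghosh 2012, Lemma 1), so the depth contours are the level sets of $R(\cdot)$. Let $\mathcal E(d,k,B)$, $B\ge1$, be the class of elliptic distributions satisfying the following assumptions.

(A1) $(0,\infty)$ can be split into at most $k$ intervals, on each of which $g$ is monotone.

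(A2) $\|\mu\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\sup g$ are at most $e^B$, and $E\log(1+R)\le B$.

Unimodal populations have $k=1$. The parameter $B$ plays the role of a number of digits. It affects the sample size and the running time, but not the error bounds. Thus (A2) allows tails heavier than Cauchy, exponentially large condition numbers and exponentially thin shells.

There are $J$ classes with known priors $\pi_j$ and distributions $F_j\in\mathcal E(d,k,B)$, and $n$ observations are drawn from each. A sample is *$\varepsilon$-corrupted* if an adversary has inspected all the data and replaced at most $\varepsilon n$ of its points. In *Huber's model*, the sample is drawn from $(1-\varepsilon)F_j+\varepsilon G_j$ for an arbitrary $G_j$. Such a sample is $2\varepsilon$-corrupted with probability at least $1-e^{-\varepsilon n/3}$. Our upper bounds allow the adversary, while our lower bounds use only Huber's model, with two classes and equal priors. The *excess risk* is the expected error rate on an uncontaminated new observation, minus the Bayes risk.

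Throughout, $C$ and $c$ are positive absolute constants, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and $L=\log(1/\varepsilon)$. We write $\|\cdot\|_F$ for the Frobenius norm and TV for total variation distance. Classifiers are given $k$, $B$ and $\varepsilon$. As is customary, real numbers are handled to polynomially many digits, and the resulting rounding errors are not tracked.

## 2 Minimum distance classifier

We first ignore the cost of computing. Let $\mathcal G$ consist of the elliptic densities whose generator $g$ is a step function with at most $\ell$ jumps, where $\ell$ is the polynomial in Lemma 1 of the Appendix. For each class, choose $\hat f_j\in\mathcal G$ to minimize, within $\varepsilon$, the largest discrepancy between $\int_A\hat f_j$ and the sample proportion of $A$. Here $A$ ranges over the sets $\{f>\tilde f\}$ with $f,\tilde f\in\mathcal G$. Assign $x$ to the class that maximizes $\pi_j\hat f_j(x)$. This is the method of Yatracos (1985), and the following benchmark is a routine application of it.

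**Theorem 1** *If $n$ exceeds a fixed polynomial in $d,k,B$ and $1/\varepsilon$, the minimum distance classifier based on $\varepsilon$-corrupted samples has excess risk at most $C\varepsilon$. Conversely, if $B\ge d$, every classifier has worst-case excess risk at least $\varepsilon/2$ in Huber's model, for all $n$ and $k$.*

Thus neither the dimension nor the shape of $g$ increases the statistical effect of the outliers.

## 3 Modified depth classifier in polynomial time

We keep the plan of the modified PD classifier: estimate the depth contours of each class, and then estimate one univariate density. But we do not use the empirical PD. The contours have to be found with an accuracy that adapts to the unknown radial law, and this accuracy may be far finer than $\varepsilon$ or $n^{-1/2}$.

The procedure repeatedly uses a *robust mean of level $\gamma$* of vectors $z_1,\dots,z_n\in\mathbb R^p$. Choose weights $w_i\in[0,1]$ with $\sum w_i\ge(1-3\gamma)n$ that minimize, within $\gamma$, the largest eigenvalue of $n^{-1}\sum w_iz_iz_i'$. Return $n^{-1}\sum w_iz_i$, with coordinates rounded to multiples of $\gamma/\sqrt p$. The weights come from a semidefinite program of a familiar kind (see Diakonikolas et al. 2016; Cheng et al. 2019).

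The contours are estimated in three steps, which are specified fully in the proof of Theorem 2.

1. *Shape.* We solve a robust version of the equation of Tyler (1987), applied to differences of observations as in Dümbgen (1998).
2. *Center.* We take robust gradient steps (cf. Prasad et al. 2020) for a smoothed spatial median. The scale of smoothing decreases until little probability remains below it.
3. *Contours.* If the contours are correct, the directions of the standardized observations inside each contour are uniform. We test this for all contours, using robust means of linear and quadratic functions of the direction. A failed test yields a hyperplane that separates the trial parameter from the true one, and the ellipsoid method supplies the next trial.

The statistics in the third step resemble the robust Chow parameters of Diakonikolas et al. (2018). Their value here is that the signal is proportional to the *probability* of the region between the trial contour and a true one, however narrow that region is. Efficient adaptation to an unknown error law has also been studied in regression (see Compton and Schramm 2026).

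To state the accuracy of estimates $(\hat\mu,\hat\Sigma)$, let $X$ be a new observation and put
$$Y=\hat\Sigma^{-1/2}(X-\hat\mu),\qquad \nu=\hat\Sigma^{-1/2}(\mu-\hat\mu),\qquad N=\hat\Sigma^{1/2}\Sigma^{-1}\hat\Sigma^{1/2}.$$
Rescale $\Sigma$, and with it $R$ and $g$, so that $\operatorname{tr}N=d$. Then $R^2=(Y-\nu)'N(Y-\nu)$. With
$$a=\|\nu\|/\sqrt d,\qquad b=\|N-I\|_F/d,$$
the quantity $a+br$ measures the displacement of the contour of radius $r$ in a typical direction.

**Theorem 2** *Assume only* (A2). *Given an $\varepsilon$-corrupted sample whose size exceeds a fixed polynomial in $d,B$ and $1/\varepsilon$, the procedure runs in polynomial time. With probability at least $1-\varepsilon$, its output satisfies*
$$\|N-I\|_F+E\min\{1,\sqrt d\,\|\nu\|/R\}\le C\varepsilon L \tag{1}$$
*and*
$$\sup_{r\ge0}P(r\le R\le r+a+br)\le C\varepsilon L^4. \tag{2}$$

Inequality (1) is a guarantee of the usual kind. Inequality (2) says that every depth contour is displaced across a layer of probability only about $\varepsilon$, whatever the radial law.

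To complete the classifier, let $\hat R$ be the estimated Mahalanobis distance, and compute $\hat R(X_i)^d$ for the training points. Put $\ell'=\lceil(\ell+1)/\varepsilon\rceil$, and cut $(0,\infty)$ at every $\lceil n/\ell'\rceil$th order statistic of these values. Let $\hat G$ be the histogram on the resulting bounded open cells, and zero elsewhere. Define
$$\hat f(x)=\hat G(\hat R(x)^d)\big/\big(v_d|\hat\Sigma|^{1/2}\big),$$
where $v_d$ is the volume of the unit ball. Do this for each class, and assign $x$ to the class that maximizes $\pi_j\hat f_j(x)$.

**Theorem 3** *Assume* (A1) *and* (A2). *If the samples are $\varepsilon$-corrupted and $n$ exceeds a fixed polynomial in $d,k,B$ and $1/\varepsilon$, this classifier runs in polynomial time, and*
$$E\int|\hat f_j-f_j|\le Ck\varepsilon\log^4(1/\varepsilon),\qquad j=1,\dots,J.$$
*The same bound holds for its excess risk.*

For bounded $k$, this matches Theorem 1 up to logarithmic factors. Also, a clean sample is $\varepsilon$-corrupted for every $\varepsilon$. So, without outliers, any excess risk $\tau>0$ can be reached in time polynomial in $d,k,B$ and $1/\tau$.

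## 4 Limits of efficient classification

We now show that the factor $k$ is not an artifact of the method. The problem of *continuous learning with errors* in dimension $m$, written $\mathrm{CLWE}_m$, concerns independent pairs $(y,z)$ with $y\sim N(0,I_m)$. Under the null hypothesis, $z$ is uniform on $[0,1)$ and independent of $y$. Under the alternative,
$$z=\sqrt m\,w'y+e\pmod 1,$$
where $e\sim N(0,m^{-2})$ is independent noise and $w$ is a uniformly random unit vector, common to all pairs. The *advantage* of a test is its power minus its size. We use the following assumption.

(H) No polynomial time test for $\mathrm{CLWE}_m$ has advantage bounded away from zero as $m\to\infty$.

Bruna et al. (2021) proved that, if (H) fails, the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time. Their theorem requires $\gamma\ge2\sqrt m$, $\beta\in(0,1)$ and $\gamma/\beta$ polynomially bounded. In their notation, our choice is $\gamma=\sqrt{2\pi m}$ and $\beta=\sqrt{2\pi}/m$.

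Parallel layers in a hidden direction are a known source of hardness (see Diakonikolas et al. 2017; Bubeck et al. 2019; Tiegel 2023), as are lattice-valued errors in regression (Diakonikolas et al. 2025). We borrow this use of periodicity. But our populations must be exactly elliptic, and Theorem 3 shows that they are then easy to classify from clean data. The hardness therefore has to come from the outliers.

We let the two classes occupy alternate concentric shells. Their common center is displaced from the origin by a few shell widths along a typical ray. An efficient procedure can detect the displacement at the inner and outer edges of the stack of shells. The outliers fill in these two edges, which takes a fraction of only about $m/k$ of the mass of the stack.

**Theorem 4** *Let $m$ exceed an absolute constant, and let $d\ge m^2$, $k\ge4m$ and $B\ge d^2+L$. Put $\alpha=\min\{1,ck\varepsilon/m\}$. There is a family of pairs $F_1,F_2\in\mathcal E(d,k,B)$, each with a contamination in Huber's model, that has the following properties.*

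(i) *Both populations are spherical about a common center, and their generators do not vary over the family. If $\alpha=1$, the Bayes risk is at most $Ce^{-cm}$.*

(ii) *A classifier that uses $n$ observations per class, and has excess risk at most $\Delta$ throughout the family, yields a test for $\mathrm{CLWE}_m$ with advantage at least*
$$\frac12-\frac{\Delta}{\alpha}-\frac{Cm}{k}-Cne^{-cm}.$$
*The test trains and applies the classifier once. Its remaining work takes expected time polynomial in $n,d,k$ and $1/\varepsilon$.*

Together, Theorems 3 and 4 determine the exponent of the best risk attainable in polynomial time.

**Corollary 1** *Assume* (H). *Fix $u\ge0$ and $v>0$, and let $k=\lceil d^u\rceil$, $\varepsilon=d^{-v}$, $B=d^3$ and $d\to\infty$.*

(i) *With polynomially many observations, the minimax excess risk is of order $d^{-v}$.*

(ii) *Some polynomial time classifier has worst-case excess risk $O(d^{\min\{u-v,0\}}\log^4d)$. For every $\tau>0$, none has worst-case excess risk $O(d^{\min\{u-v,0\}-\tau})$.*

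(iii) *If $u>v$, there is a family of spherical pairs with Bayes risk tending to zero on which no polynomial time classifier keeps its worst-case error rate below $1/2-\tau$ for all large $d$, for any $\tau>0$.*

For a broad class of procedures, no assumption like (H) is needed. A *statistical query* classifier (see Kearns 1998) sees the contaminated class distributions only through expectations of functions with values in $[-1,1]$. It chooses these functions adaptively, and each answer may be wrong by up to a given tolerance.

**Proposition 1** *On the family in Theorem 4, every statistical query classifier with at most $e^{cm}$ queries of tolerance $e^{-cm}$ has worst-case excess risk at least $\alpha(1/2-Cm/k-Ce^{-cm})$.*

Suppose the number of queries and the reciprocal of the tolerance are polynomial in $d$. We may then take $m$ to be a multiple of $\log d$, and obtain a lower bound of order $\min\{1,k\varepsilon/\log d\}$. (For $k=O(\log d)$, this bound follows from Theorem 1.)

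## 5 Concluding remarks

Robustness, efficient computation and near Bayes optimality over all elliptic populations can be had two at a time. Theorem 1 gives up efficient computation. Theorem 3 treats all $k$ when there are no outliers, and it is nearly optimal under contamination when $k$ is bounded. Under (H), the three properties cannot be had together, and the transition to complete failure occurs at $k\approx1/\varepsilon$. Unimodality, which can be dropped from the consistency theory of depth-based classifiers, thus has a computational role.

Our procedure establishes what is possible, and it is not tuned for practice. We have not optimized the polynomials, the constant $\varepsilon_0$ or the power of the logarithm. Its error bound is affine invariant, although the procedure itself is not exactly equivariant. It remains open whether the factor $m$ in Theorem 4 can be replaced by one that does not grow with the dimension.

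## Appendix: Proofs

Call a positive number *moderate* if the absolute value of its logarithm is at most a known polynomial in $d,B$ and $1/\varepsilon$. We use four standard facts.

(F1) By (A2) and Markov's inequality, $P(R>e^{B/\varepsilon})\le\varepsilon$. On the range $R\le e^{B/\varepsilon}$, the densities of $R$, $R^2$ and $R^d$ have a moderate upper bound. Hence there are moderate numbers $r_{\max}$ and $h$ such that $P(R>r_{\max})\le\varepsilon$, and each of $R$ and $R^2$ falls in any interval of length $h$ with probability at most $2\varepsilon$. We shall rescale $R$ only by moderate factors, and we choose $r_{\max}$ and $h$ to serve for all of them.

(F2) For symmetric $H$,
$$E(d\,U'HU)^2=\frac d{d+2}\{(\operatorname{tr}H)^2+2\|H\|_F^2\}.$$
Also, $P(|U_1|\le t)\le C\sqrt d\,t$ and $P(|U_1|>t)\le2e^{-dt^2/2}$. If $p$ is a polynomial of degree at most two with $Ep(U)=0$ and $Ep(U)^2=\sigma^2>0$, then $P(|p(U)|>t\sigma)\le Ce^{-ct}$. This follows from Gaussian hypercontractivity (see Janson 1997), applied to the linear part and the traceless quadratic part of $p$. By the Hölder and Paley–Zygmund inequalities, it implies
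$$Ep_+=Ep_-\ge c\sigma,\qquad P(p>c\sigma)\ge c,\qquad P(p<-c\sigma)\ge c.$$

(F3) Suppose a known ball of radius $r_1$ in $\mathbb R^p$ contains an unknown ball of radius $r_2$. At each trial point, we either stop or supply a half-space that contains the unknown ball and has the trial point on its boundary. Then the ellipsoid method stops within $Cp^2\log(2r_1/r_2)$ trials (see Grötschel et al. 1988).

(F4) Unions of polynomially many sets, each defined by at most four quadratic inequalities, form a class of polynomial VC dimension. So, for a polynomial sample size, with probability at least $1-\varepsilon$, the proportions of all these sets in an $\varepsilon$-corrupted sample are within $2\varepsilon$ of their probabilities (see Devroye and Lugosi 2001). We also use the elementary bound $\sum_j\pi_jE\int|\hat f_j-f_j|$ on the excess risk of a plug-in classifier.

**Lemma 1** *Let $G(z)=v_d\,g(z^{1/d})$ be the density of $R^d$. Under* (A1) *and* (A2), *there is a step function $0\le G_0\le G$ with $\int(G-G_0)\le3\varepsilon$ and at most $\ell$ jumps, where $\ell$ is a polynomial in $d,k,B$ and $1/\varepsilon$.*

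*Proof of Lemma 1* Put $G_0(z)=0$ if $z>r_{\max}^d$ or $G(z)<\varepsilon r_{\max}^{-d}$. Elsewhere, round $G$ down to an integer power of $1+\varepsilon$. Each of these three changes loses mass at most $\varepsilon$. Since $G$ has a moderate upper bound, $G_0$ takes polynomially many values. On each monotone piece, each positive value is taken on an interval. □

*Proof of Theorem 1* Normalizing $G_0$ gives $f_0\in\mathcal G$ within $C\varepsilon$ of $f_j$ in TV. Each set $\{f>\tilde f\}$ is a union of at most $(\ell+1)^2$ intersections of two elliptic shells. By (F4), with probability at least $1-\varepsilon$ the discrepancy of $f_0$ is at most $C\varepsilon$, and then so is that of $\hat f_j$. Taking $A=\{\hat f_j>f_0\}$ gives $\mathrm{TV}(\hat f_j,f_0)\le C\varepsilon$. The upper bound follows.

For the lower bound, take normal densities $f$ and $\tilde f$ with covariance $I$ and $\mathrm{TV}(f,\tilde f)=\varepsilon$. Both can be contaminated to $\max\{f,\tilde f\}/(1+\varepsilon)$. The problems $(f,\tilde f)$ and $(\tilde f,f)$ then have identically distributed training data, so the two error rates of any classifier add up to one. Both have Bayes risk $(1-\varepsilon)/2$. □

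The next lemma is a version of the usual stability argument for robust means.

**Lemma 2** *Let $\xi$ and $\xi_0$ be random vectors in $\mathbb R^p$ of norm at most $d$, with $E\xi_0\xi_0'=\sigma^2I$ for some $\sigma\ge0$. Suppose that, for all unit vectors $u$ and all $t>0$,*
$$P(|u'\xi_0|>t)\le Ce^{-ct},\qquad E|(u'\xi)^2-(u'\xi_0)^2|\le\beta.$$
*Draw $n$ vectors from a law within $\gamma\le1/10$ of that of $\xi$ in TV. Outside an event of probability $(Cd^2/\gamma)^p\exp(-cn\gamma^2/d^4)$, the robust mean $\hat\xi$ of level $\gamma$ of every $\gamma$-corruption of this sample satisfies*
$$\|\hat\xi-E\xi\|\le C\{\gamma\log(1/\gamma)+\sqrt{\gamma\beta}\}.$$

*Proof of Lemma 2* By coupling and Hoeffding's inequality, we may assume that there are independent copies $(\xi_i,\xi_{0i})$ of $(\xi,\xi_0)$ such that $z_i=\xi_i$ on a set $\mathcal I$ of at least $(1-3\gamma)n$ indices. Choose $\tau=C\log^2(1/\gamma)$ so that $E\{(u'\xi_0)^2-\tau\}_+\le\gamma$. Apply Hoeffding's inequality on a net of mesh $c\gamma/d^2$. Outside an event of the stated probability, the sample means of
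$$u'\xi,\qquad (u'\xi_0)^2,\qquad |(u'\xi)^2-(u'\xi_0)^2|,\qquad \{(u'\xi_0)^2-\tau\}_+$$
are within $\gamma$ of their expectations for all unit $u$.

Put $\kappa=\gamma\log^2(1/\gamma)+\beta$ and $v_i=1-w_i1\{i\in\mathcal I\}$. The $v_i$ lie in $[0,1]$ and have mean at most $6\gamma$. Therefore
$$\Big|n^{-1}\sum(u'\xi_i)^2-\sigma^2\Big|\le C\kappa,\qquad n^{-1}\sum v_i(u'\xi_i)^2\le6\gamma\tau+\beta+3\gamma\le C\kappa.$$
The indicator of $\mathcal I$ is a feasible weight vector, so $n^{-1}\sum w_i(u'z_i)^2\le\sigma^2+C\kappa$. By the display, the indices in $\mathcal I$ contribute at least $\sigma^2-C\kappa$ to this sum. The other indices thus contribute at most $C\kappa$. By the Cauchy–Schwarz inequality, both $n^{-1}\sum_{i\notin\mathcal I}w_iu'z_i$ and $n^{-1}\sum v_iu'\xi_i$ are at most $C\sqrt{\gamma\kappa}$ in absolute value. Their difference is $u'(n^{-1}\sum w_iz_i-n^{-1}\sum\xi_i)$. Sampling error and rounding add at most $2\gamma$. □

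**Lemma 3** *Let $\Gamma$ be positive definite with trace $d$, and let $\delta=\|\Gamma-I\|_F$. Put $V=\Gamma^{1/2}U/\|\Gamma^{1/2}U\|$, $\xi=dVV'-I$ and $\xi_0=dUU'-I$. Then, in the trace inner product,*
$$\langle E\xi,\Gamma-I\rangle\ge\delta^2/3,\qquad E\langle\xi-\xi_0,W\rangle^2\le16\delta^2$$
*for every symmetric $W$ with trace zero and $\|W\|_F=1$.*

*Proof of Lemma 3* Take $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Represent $U$ as the direction of a standard normal vector, and use $1/x=\int_0^\infty e^{-tx}dt$. The matrix $dEVV'$ is then diagonal, with entries
$$e_i=d\int_0^\infty\frac{\lambda_i}{1+2t\lambda_i}\prod_l(1+2t\lambda_l)^{-1/2}dt.$$
Since $1+x\le e^x$ and $\sum\lambda_l=d$, for $\lambda_i\ne\lambda_j$ we have
$$\frac{e_i-e_j}{\lambda_i-\lambda_j}=d\int_0^\infty\frac{\prod_l(1+2t\lambda_l)^{-1/2}}{(1+2t\lambda_i)(1+2t\lambda_j)}dt\ge d\int_0^\infty e^{-3td}dt=\frac13.$$
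Hence $\langle E\xi,\Gamma-I\rangle=(2d)^{-1}\sum_{i,j}(e_i-e_j)(\lambda_i-\lambda_j)\ge\delta^2/3$.

Next, let $H=\Gamma^{1/2}W\Gamma^{1/2}-W$. Then $|\operatorname{tr}H|=|\langle W,\Gamma-I\rangle|\le\delta$, and $\|H\|_F\le\max_{i,j}|\sqrt{\lambda_i\lambda_j}-1|\le\delta$. Moreover,
$$\langle\xi-\xi_0,W\rangle=d\,U'HU-\{d\,U'(\Gamma-I)U\}\,V'WV.$$
As $|V'WV|\le1$, (F2) bounds the $L_2$ norm of this expression by $(\sqrt3+\sqrt2)\delta$. □

**Lemma 4** *In the notation of Sect. 3, let $V=Y/\|Y\|$. If* (1) *holds, the laws of $(R,V)$ and $(R,U)$ are within $C\varepsilon L$ in TV.*

*Proof of Lemma 4* Given $R$, the vector $V$ is distributed as the direction of $N^{-1/2}(U+e)$, where $e=N^{1/2}\nu/R$. Pinsker's inequality for two normal laws shows that the direction of $N^{-1/2}U$ is within $C\|N-I\|_F$ of uniform. It remains to compare the direction of $U+e$ with $U$.

If $\|e\|<1$, this direction has density $t^{d-1}/s$ at $v$ with respect to the uniform law, where
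$$s=\{1-\|e\|^2+(e'v)^2\}^{1/2}\le1,\qquad t=e'v+s\ge1-|e'v|-\|e\|^2.$$
So the density is at least $1-d(|e'v|+\|e\|^2)$, and the TV distance is at most $\sqrt d\|e\|+d\|e\|^2$. For every $e$, the distance is therefore at most $2\min\{1,\sqrt d\|e\|\}$. Average over $R$ and use (1). □

*Proof of Theorem 2* Each step below will be seen to end within polynomially many rounds. The procedure is halted with an arbitrary output if it does not.

We first justify the reuse of the sample by a counting argument (cf. Dwork et al. 2015). Every trial point is determined by the rounded robust means and grid points used in earlier rounds. Hence the number of statistics that can ever be requested is at most the exponential of a polynomial in $d,B$ and $1/\varepsilon$, and it does not depend on $n$. For a polynomial $n$, a union bound gives an event of probability at least $1-\varepsilon$ on which Lemma 2 holds for all those statistics that satisfy its hypotheses. On this event we may also take the ordinary sample means in Step 2 to be within $2\varepsilon$ of their population values. We work on this event. The constants $C_1,C_2,\dots$ are chosen sufficiently large in that order, and then $\varepsilon_0$ is chosen sufficiently small.

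*Step 1: shape.* Normalize $\Sigma$ to have trace $d$, so that $\Sigma\succeq e^{-2B}I$. Run the ellipsoid method on the symmetric matrices of trace $d$, starting from the ball of radius $2d$ about $I$. Every cut will retain the set
$$\{\tilde S:\operatorname{tr}\tilde S=d,\ (1-\tau)\Sigma\preceq\tilde S\preceq(1+\tau)\Sigma\},\qquad\tau=\varepsilon/(30d), \tag{3}$$
which contains a ball of moderate radius. If the trial matrix $S$ has an eigenvalue below $e^{-2B}/2$, with unit eigenvector $u$, retain $\{\tilde S:u'\tilde Su\ge u'Su\}$.

Otherwise, let $\Gamma$ be the multiple of $S^{-1/2}\Sigma S^{-1/2}$ with trace $d$, and put $\delta=\|\Gamma-I\|_F$. The difference of two clean observations is elliptic about zero, with shape $\Sigma$. So, before corruption, the directions of $S^{-1/2}(X_{2i-1}-X_{2i})$ are independent copies of the vector $V$ in Lemma 3. (A zero vector is given an arbitrary direction.) Let $\hat\xi$ be the robust mean of level $3\varepsilon$ of the matrices $dVV'-I$, in the space of symmetric matrices of trace zero. By (F2) and Lemma 3, we have $\|E\xi\|_F\le4\delta$, and Lemma 2 applies with $\beta=C(\delta+\delta^2)$. Thus
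$$\|\hat\xi-E\xi\|_F\le\max\{\delta,C_1\varepsilon L\}/6.$$

Stop if $\|\hat\xi\|_F\le5C_1\varepsilon L$. This happens whenever $\delta\le C_1\varepsilon L$. If $\delta>C_1\varepsilon L$, Lemma 3 gives
$$\langle\hat\xi,\Gamma\rangle=\langle\hat\xi,\Gamma-I\rangle\ge\delta^2/6,\qquad\delta/6\le\|\hat\xi\|_F\le5\delta.$$
So stopping implies $\delta\le30C_1\varepsilon L$, while not stopping implies $\langle\hat\xi,\Gamma\rangle\ge\varepsilon\|\hat\xi\|_F/30$. In the latter case, retain
$$\{\tilde S:\langle\hat\xi,S^{-1/2}\tilde SS^{-1/2}\rangle\ge0\}.$$
The boundary passes through $S$, because $\operatorname{tr}\hat\xi=0$. Replacing $\Sigma$ by a member of (3), with the normalizing factor held fixed, changes $\Gamma$ by at most $\tau d=\varepsilon/30$ in Frobenius norm. So the cut retains (3). By (F3), the step ends within polynomially many rounds.

*Step 2: center.* Multiply the data by $S^{-1/2}$. After rescaling $R$ by a moderate factor and renaming the center, we have $X=\mu+RAU$, where $A=\Gamma^{1/2}$ and $\|A-I\|_F\le C\varepsilon L$.

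We maintain a trial center $\tilde\mu$ and a bound $\rho\ge\|\nu\|$, where in this step $\nu=\mu-\tilde\mu$. Initially $\tilde\mu=0$ and $\rho$ is moderate. Put
$$s=\sqrt d\,\rho,\qquad\psi(y)=\frac{\sqrt d\,y}{(\|y\|^2+s^2)^{1/2}},\qquad\Lambda=E\frac s{R+s},\qquad\eta=\frac{\Lambda\|\nu\|}{\rho}.$$
Let $\xi=\psi(X-\tilde\mu)$ and $\xi_0=\psi(RU)$. For $y$ on the segment from $RAU$ to $RAU+\nu$, the quantity $(\|y\|^2+s^2)^{1/2}$ is within constant factors of $R+s$. The derivative $D\psi(y)$ therefore has norm at most $C\sqrt d/(R+s)$. For $e=\nu/\|\nu\|$,
$$e'D\psi(y)e=\frac{\sqrt d\,\{s^2+R^2\|(I-ee')AU\|^2\}}{(\|y\|^2+s^2)^{3/2}}.$$
Now $E\|(I-ee')AU\|^2=1-e'\Gamma e/d\ge1/4$, and $E\psi(RAU)=0$ by symmetry. Integration along the segment gives
$$e'E\xi\ge c\eta,\qquad\|E\xi\|\le C\eta.$$
For a unit vector $u$, we also have
$$|u'(\xi-\xi_0)|\le\frac{C\sqrt d\,\|\nu\|}{R+s}+C\sqrt d\,\{|u'(A-I)U|+\|A-I\|\,|u'U|\}.$$
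The first term is bounded by a constant and has mean $C\eta$. The second has $L_2$ norm at most $C\varepsilon L$. Also $|u'\xi_0|\le\sqrt d\,|u'U|$. The Cauchy–Schwarz inequality, conditionally on $R$, shows that Lemma 2 applies with $\beta=C(\eta+\varepsilon L)$. Hence the robust mean $\hat\xi$ of level $\varepsilon$ satisfies
$$e'\hat\xi\ge c_1\|\hat\xi\|>0\quad\text{whenever }\eta\ge C_2\varepsilon L, \tag{4}$$
where $c_1\le1/2$ is an absolute constant.

Stop if the sample mean of $s/(\|X-\tilde\mu\|+s)$ is at most $C_3\varepsilon L$. Its population value is within constant factors of $\Lambda$. So $\Lambda\le C\varepsilon L$ if we stop, and $\Lambda\ge2C_2\varepsilon L$ if we do not. In the latter case, move $\tilde\mu$ a distance $c_1\rho/2$ in the direction of $\hat\xi$, and multiply $\rho$ by $(1-c_1^2/4)^{1/2}$.

This preserves the bound on $\|\nu\|$. Indeed, if $\|\nu\|<\rho/2$, the new error is at most $3\rho/4$. Otherwise (4) applies, and the new squared error is at most
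$$\|\nu\|^2-c_1^2\rho\|\nu\|+c_1^2\rho^2/4\le(1-c_1^2/4)\rho^2.$$
By (F1), $\Lambda\le3\varepsilon$ once $s\le\varepsilon h$. So the step ends within polynomially many rounds, with a moderate $\rho$. After moving the origin to $\tilde\mu$, we have
$$\|\mu\|\le\rho,\qquad E\min\{1,\sqrt d\,\rho/R\}\le C\varepsilon L. \tag{5}$$

*Step 3: contours.* Let $M_0$ be the multiple of $\Gamma^{-1}$ with trace $d$, so that $\|M_0-I\|_F\le C_4\varepsilon L$. For $\theta=(M,l)$, with $M$ symmetric of trace $d$ and $l\in\mathbb R^d$, write $q_\theta(x)=x'Mx-2l'x$. The true contours are the level sets of $q_{\theta_0}$, where $\theta_0=(M_0,M_0\mu)$. The convex set
$$\Theta=\{\theta:\|M-I\|_F\le2C_4\varepsilon L,\ \|l\|\le3\rho\}$$
has moderate diameter and contains a ball of moderate radius about $\theta_0$. Run the ellipsoid method in $\theta$. A trial point outside $\Theta$ is cut off by a half-space containing $\Theta$.

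For a trial point in $\Theta$, take $\hat\mu=M^{-1}l$ and $\hat\Sigma=M^{-1}$, and use the notation $Y,\nu,N,a,b$ of Sect. 3. Returning to the original coordinates only rotates $Y$, and so does not affect (1) or (2). The normalization $\operatorname{tr}N=d$ changes $R^2$ by a factor between $1/2$ and $2$. We have $\|N-I\|_F\le C\varepsilon L$ and $\|\nu\|\le C\rho$. So, by (5), inequality (1) holds throughout $\Theta$.

Write $T=\|Y\|$, $V=Y/T$ and $q(y)=(y-\nu)'N(y-\nu)$, so that $R^2=q(TV)$. For unit $v$ and $t\ge0$, we have $q(tv)=r_t^2+p_t(v)$, where
$$r_t^2=t^2+\nu'N\nu,\qquad p_t(v)=t^2v'(N-I)v-2t\,\nu'Nv.$$
Let $\Phi(v)$ list an orthonormal basis of the polynomials of degree at most two with mean zero on the sphere. By rotation invariance, $\|\Phi(v)\|^2$ equals the dimension of this space, which is at most $d^2$. Write $p_t=\zeta_t'\Phi$ and $\sigma_t=\|\zeta_t\|$. By (F2),
$$\sigma_t\ge ct(a+bt). \tag{6}$$

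Let $\hat\xi_t$ be the robust mean of level $\gamma=C_5\varepsilon L$ of the vectors $\Phi(V_i)1\{T_i\le t\}$. Here $t$ runs through the multiples of $h$ in $[0,r_{\max}+h]$. These values produce at most $n+1$ different sets $\{i:T_i\le t\}$, so all the $\hat\xi_t$ can be found in polynomial time.

If $R^2>q(0)$, convexity of $t\mapsto q(tV)$ shows that $T\le t$ exactly when $R^2\le q(tV)$. By (1), $P\{R^2\le q(0)\}\le C\varepsilon L$. With Lemma 4, this shows that the law of $\Phi(V)1\{T\le t\}$ is within $\gamma$ of that of
$$\xi=\Phi(U)1\{R^2\le r_t^2+p_t(U)\},$$
where $U$ is independent of $R$. Take $\xi_0=\Phi(U)1\{R^2\le r_t^2\}$, which has mean zero and a scalar second moment matrix. Let $D$ be the event that the two indicators differ, and put $\eta_t=P(D)$. The tail bound in (F2) shows that Lemma 2 applies with $\beta=C\eta_t\log^2(e/\eta_t)$, and that $\|E\xi\|\le C\eta_t\log(e/\eta_t)$.

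On $D$, the difference of the two indicators has the sign of $p_t(U)$. Given $R$, the event $D$ has the form $\{p_t\ge x\}$ with $x>0$, or $\{p_t<x\}$ with $x\le0$. In either case, the conditional mean of $|p_t|$ on $D$ is at least $E(p_t)_+=E(p_t)_-\ge c\sigma_t$. Therefore
$$\zeta_t'E\xi=E\{|p_t(U)|1_D\}\ge c\sigma_t\eta_t.$$
By Lemma 2, $\|\hat\xi_t-E\xi\|\le C\{\gamma L+\sqrt{\gamma\eta_t}\log(e/\eta_t)\}$. Combining these bounds gives
$$\begin{aligned}\eta_t\le C_6\varepsilon L^3&\ \Longrightarrow\ \|\hat\xi_t\|\le C_7\varepsilon L^4,\\ \eta_t>C_6\varepsilon L^3&\ \Longrightarrow\ \zeta_t'\hat\xi_t\ge c\sigma_t\eta_t.\end{aligned} \tag{7}$$
Stop if $\|\hat\xi_t\|\le C_7\varepsilon L^4$ at all grid points.

Suppose this condition fails at $t$. Then the second case of (7) holds. By (F1) and Markov's inequality, $\eta_t\le4\varepsilon+\sigma_t/h$, so that $\sigma_t\ge\varepsilon h$. Thus $\zeta_t'\hat\xi_t$ has a moderate lower bound. Define the linear map
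$$\Pi\tilde\theta=E\{\Phi(U)\,q_{\tilde\theta}(\hat\mu+tM^{-1/2}U)\}.$$
It is explicitly computable, and its norm has a moderate upper bound. Since $q_\theta$ is constant on the trial contour, $\Pi\theta=0$. Also, $\Pi\theta_0=\lambda\zeta_t$ with $\lambda\in[1/2,2]$. As $\|\hat\xi_t\|\le d+1$, the half-space $\{\tilde\theta:\hat\xi_t'\Pi\tilde\theta\ge0\}$ contains a ball of moderate radius about $\theta_0$. It has $\theta$ on its boundary, and we retain it. By (F3), the step ends within polynomially many rounds.

When it ends, (7) gives $\eta_t\le C\varepsilon L^4$ at every grid point. By (F2), $\eta_t\ge cP(|R^2-r_t^2|\le c\sigma_t)$. So, by (6),
$$P\{|R^2-r_t^2|\le ct(a+bt)\}\le C\varepsilon L^4.$$
Let $2r_0\le r\le r_{\max}$, where $r_0=(\nu'N\nu)^{1/2}$. There is a grid point with $r\le r_t\le r+h$. For this point, $t\ge r_t/2$ and $a+br\le2r_t$. The last display and (F1) give
$$P\{r\le R\le r+c(a+br)\}\le C\varepsilon L^4.$$
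The sets $[0,2r_0]$ and $(r_{\max},\infty)$ have probability at most $C\varepsilon L$. Any interval $[r,r+a+br]$ is covered by these two sets and a bounded number of the intervals just treated. This proves (2). □

**Lemma 5** *Under* (A1), *inequalities* (1) *and* (2) *imply $\mathrm{TV}(Y,RU)\le Ck\varepsilon L^4$.*

*Proof of Lemma 5* We begin with a univariate inequality. Let $p(x)=e^{\kappa x}f(x)$ be integrable on $\mathbb R$, where $\kappa\ge0$, and $f\ge0$ is monotone on each component of the complement of a finite set $Z$. Then, for $u>0$,
$$\int|p(x+u)-p(x)|\,dx\le2\sum_{z\in Z}\int_{z-u}^{z+u}p+2\kappa u\int p. \tag{8}$$
To see this, replace $p(x+u)$ by $e^{-\kappa u}p(x+u)$, at a cost of at most $\kappa u\int p$. The difference becomes $e^{\kappa x}\{f(x+u)-f(x)\}$. On $[z-u,z]$, the integral of its absolute value is at most $\int_{z-u}^{z+u}p$. For consecutive points $z<\tilde z$ of $Z\cup\{\pm\infty\}$, it has constant sign on $(z,\tilde z-u)$. If this interval is nonempty, it contributes
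$$\Big|e^{-\kappa u}\int_{z+u}^{\tilde z}p-\int_z^{\tilde z-u}p\Big|\le\kappa u\int_z^{\tilde z}p+\int_z^{z+u}p+\int_{\tilde z-u}^{\tilde z}p,$$
where terms at infinite endpoints vanish. Summation proves (8).

We may write $Y=\nu+RN^{-1/2}U$. Let $s_j$ be the break points of $g$, of which there are fewer than $k$.

First we remove $\nu$. The cost is $\mathrm{TV}(e+RU,RU)$, where $e=N^{1/2}\nu$ and $\|e\|\le2\sqrt d\,a$. Assume $e\ne0$, and take it along the first axis. On a line parallel to $e$, the density $g(\|x\|)$ is monotone between the points where $x_1=0$ or $\|x\|=s_j$. Apply (8) with $\kappa=0$ on each such line, and integrate over the lines. The cost is at most
$$P(R|U_1|\le\|e\|)+2\sum_jP\{\|RU+\tau e\|=s_j\text{ for some }|\tau|\le1\}.$$
The first term is at most $C\varepsilon L$, by (F2) and (1). The $j$th event in the sum implies $|R-s_j|\le2\|e\||U_1|+\|e\|^2/R$. By (1), $P(R<\sqrt d\|e\|)\le C\varepsilon L$. Off that event, we get $|R-s_j|\le2a(2\sqrt d|U_1|+1)$. Condition on $U$, and cover this range by intervals of length $a$. By (2), each term of the sum is at most $C\varepsilon L^4$.

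Next we remove $N$, assuming $b>0$. We have $RN^{-1/2}U=R(V'NV)^{-1/2}V$, where $V$ is the direction of $N^{-1/2}U$. As in Lemma 4, replacing $V$ by $U$ costs at most $C\varepsilon L$. Given $U$, it remains to shift $\log R$ by $u=|\log U'NU|/2$, and (F2) gives $Eu\le Cb$. The density of $\log R$ is proportional to $e^{dx}g(e^x)$. By (2),
$$P(|\log R-\log s_j|\le u\mid U)\le C\varepsilon L^4(1+u/b).$$
So (8) with $\kappa=d$ bounds the remaining cost by $Ck\varepsilon L^4+Cdb$. Finally, $db=\|N-I\|_F\le C\varepsilon L$. □

*Proof of Theorem 3* Fix a class. Let $P_n$ be the empirical law of the values $\hat R(X_i)^d$, and let $G$ be the density of $R^d$. By Theorem 2, Lemma 5 and (F4), with probability at least $1-2\varepsilon$,
$$\Big|P_n(A)-\int_AG\Big|\le\varepsilon_1:=Ck\varepsilon L^4$$
for every union $A$ of at most $\ell'+1$ intervals.

Let $\mathcal A$ be the operator that averages a function over each bounded cell and sets it to zero on the unbounded cell. It is a contraction in $L_1$. The display gives $\int|\hat G-\mathcal AG|\le2\varepsilon_1$. Take $G_0$ from Lemma 1, whose conclusion is unaffected by rescaling. We have $\mathcal AG_0=G_0$ outside at most $\ell+1$ cells. Their union has $P_n$-mass at most $(\ell+1)/\ell'\le\varepsilon$, and hence $G$-mass at most $\varepsilon+\varepsilon_1$. Therefore
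$$\int|\mathcal AG-G|\le2\int(G-G_0)+2(\varepsilon+\varepsilon_1)\le C\varepsilon_1.$$
It follows that $\int|\hat f-f|\le\int|\hat G-G|+2\,\mathrm{TV}(Y,RU)\le C\varepsilon_1$. On the exceptional event, $\int|\hat f-f|\le2$. Take expectations and use (F4). □

*Proof of Theorem 4* Put
$$q=(d-m-2)/2,\qquad k_0=\lfloor k/2\rfloor-1,\qquad K=\lceil d^2k/\varepsilon\rceil.$$
For a unit vector $w\in\mathbb R^m$, let $\mu=\sqrt{2qm}\,(w',0')'/(2K)\in\mathbb R^d$, and define
$$\omega(x)=K(\|x-\mu\|^2-\|\mu\|^2)=K\|x\|^2-2K\mu'x.$$
Let $\phi$ be the density of $N(0,m^{-2})$ modulo one, extended periodically. This wrapped normal density is monotone between consecutive multiples of $1/2$. For $j=1,2$, let $\lambda_j$ be the measure with Lebesgue density $\phi(\omega(x)-j/2)$. Consider the shells
$$S_w=\{K-k_0-m\le\omega(x)\le K-m\},\qquad S=\{K-k_0-2m\le K\|x\|^2\le K\}.$$
Let $P_j$, $Q_j$ and $\tilde Q_j$ be the normalized restrictions of $\lambda_j$ to $S_w$, $S$ and $S\cup S_w$, respectively. Let $P_0$ be uniform on the ball of radius $1/2$ about $\mu$. The populations are
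$$F_j=(1-\alpha)P_0+\alpha P_j.$$

They are spherical about $\mu$, and their generators do not depend on $w$. Each generator has at most $2k_0+2\le k$ monotone pieces, vanishes beyond radius $2$, and is bounded by $e^{Cd\log d}/\varepsilon$. So $F_j\in\mathcal E(d,k,B)$.

*The contamination.* Call $\{i\le\omega(x)<i+1\}$ a slice, for integer $i$. Every slice that meets $S\cup S_w$ has $|i-K|\le k+d+1$. On this range, the volume element $(\omega/K+\|\mu\|^2)^{d/2-1}$ varies by a factor of at most $2$. Hence so do the $\lambda_j$-masses of these slices. It also follows that the rule which rounds $\omega(x)$ to the nearest multiple of $1/2$ has error rate at most $Ce^{-cm}$ for $(P_1,P_2)$. This proves (i).

Under the normalized restriction of $\lambda_j$ to such a slice, $x=\mu+RU$ with $R\le2$. So $K\|x\|^2-\omega(x)$ is distributed as $2K\|\mu\|^2+\sqrt{2qm}\,RU_1$, where $2K\|\mu\|^2\le1$. By (F2), it exceeds $t$ in absolute value with probability at most $Ce^{-ct^2/m}$.

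Each of the $k_0$ slices in $S_w$ therefore has at most a fraction $Ce^{-cm}$ of its mass outside $S$. There are $2m$ further slices in the range $[K-k_0-2m,K]$. A slice at distance $t$ from this range has at most a fraction $Ce^{-ct^2/m}$ of its mass in $S$. Summing over the slices, we obtain
$$\lambda_j(S_w\setminus S)\le Ce^{-cm}\lambda_j(S_w),\qquad\lambda_j(S\setminus S_w)\le\chi\lambda_j(S_w),\qquad\chi:=Cm/k.$$
Thus
$$\mathrm{TV}(\tilde Q_j,Q_j)\le Ce^{-cm},\qquad P_j\le(1+\chi)\tilde Q_j. \tag{9}$$

Let $Q_0$ be uniform on the ball of radius $1/2+\|\mu\|$ about the origin. It does not depend on $w$. Since $2d\|\mu\|\le\varepsilon/k$, we have $P_0\le(1+\varepsilon/2)Q_0$. Choose the constant in $\alpha$ so that $\alpha\chi\le\varepsilon/2$. Then the measure
$$(1-\alpha)(1+\varepsilon/2)Q_0+\alpha(1+\chi)\tilde Q_j$$
dominates $F_j$ and has mass at most $1+\varepsilon$. Its normalization dominates $(1-\varepsilon)F_j$, and so is a contamination of $F_j$ in Huber's model. It equals $(1-\alpha')Q_0+\alpha'\tilde Q_j$, where $\alpha'$ depends on neither $w$ nor $j$.

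*Simulating $Q_j$.* Given a pair $(y,z)$ from $\mathrm{CLWE}_m$, draw an integer $i$ uniformly from $K-k_0-2m,\dots,K-1$. Put
$$x_0=y/\sqrt{2q},\qquad s=\big[i+\{(z+j/2)\bmod1\}\big]/K.$$
Keep the pair with probability $(s-\|x_0\|^2)_+^q\exp(q\|x_0\|^2)$, which is at most one. If it is kept, output the point $x$ whose first $m$ coordinates are $x_0$, whose squared norm is $s$, and whose last $d-m$ coordinates have a uniformly random direction.

In the coordinates given by $x_0$, $s$ and this direction, Lebesgue measure has density proportional to $(s-\|x_0\|^2)_+^q$. The density of the proposed $x_0$ is proportional to $\exp(-q\|x_0\|^2)$. Moreover, $Ks-\sqrt m\,w'y=\omega(x)$. So the output has law exactly $Q_j$ under the alternative. Under the null hypothesis, it is uniform on $S$ for both $j$.

With probability at least $1/2$, we have $\|x_0\|^2\le m/q$. In that case, $\log(1-t)\ge-t-t^2$ for $0\le t\le1/2$ shows that the probability of keeping the pair is at least
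$$\exp\{-qk/K-q(k/K+m/q)^2\}\ge c,$$
because $q\ge d/4\ge m^2/4$. So each output needs a bounded expected number of pairs.

*The test.* Use this sampler to draw $n$ points for each class from $(1-\alpha')Q_0+\alpha'Q_j$, and train the classifier. Choose $j$ at random, and draw one further point from the sampler for $Q_j$. Reject the null hypothesis if this point is classified as $j$. The size of the test is exactly $1/2$.

Under the alternative, (9) shows that the training data are within $Cne^{-cm}$ in TV of the contaminated samples. Let $e_P$ be the expected error rate on $(P_1,P_2)$ of the classifier trained on the latter. Its error rate on $(F_1,F_2)$ is $(1-\alpha)/2+\alpha e_P$, and the Bayes risk is at most $(1-\alpha)/2+C\alpha e^{-cm}$. Hence
$$e_P\le\Delta/\alpha+Ce^{-cm}. \tag{10}$$
By (9), error rates on $(P_1,P_2)$ and on $(Q_1,Q_2)$ differ by at most $\chi+Ce^{-cm}$. The power is therefore at least $1-\Delta/\alpha-\chi-Cne^{-cm}$, which proves (ii). □

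*Proof of Corollary 1* Part (i) and the upper bound in (ii) follow from Theorems 1 and 3. If $u=0$, the lower bound in (ii) follows from Theorem 1.

For $u>0$, take $m=\lfloor d^\kappa\rfloor$ with $0<\kappa<\min\{\tau,u,1/2\}$. Then $m$ runs through all large integers, and $d$, $k$, $1/\varepsilon$ and $n$ are polynomial in $m$. We have $m/k\to0$, $ne^{-cm}\to0$ and $\alpha\ge cd^{\min\{u-v,0\}-\kappa}$. A classifier violating (ii) would thus give a test with advantage tending to $1/2$. Truncating the rejection sampling makes its running time polynomial, which contradicts (H).

For (iii), take $\kappa<\min\{u-v,1/2\}$. Then $\alpha=1$ for large $d$, and the Bayes risk tends to zero. An error rate below $1/2-\tau$ would give advantage at least $\tau-o(1)$. □

*Proof of Proposition 1* We use the usual near-orthogonality argument. Let $|\Psi(y,z)|\le1$, and let $\Psi_l(y)$ be its Fourier coefficients in $z$. Write $E_0$ and $E_w$ for expectation under the null hypothesis and under the alternative with a given $w$. Put $e_{l,w}(y)=\exp(2\pi\mathrm i\,l\sqrt m\,w'y)$. Expanding $\phi$ in its Fourier series and using the Cauchy–Schwarz inequality, we get
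$$|E_w\Psi-E_0\Psi|^2\le\Big(\int_0^1\phi^2\Big)\sum_{l\ne0}|E(\Psi_le_{l,w})|^2.$$
Let $w$ and $\tilde w$ be independent and uniform. The inner product of $e_{l,w}$ and $e_{l,\tilde w}$ is $\exp(-2\pi^2l^2m\|w-\tilde w\|^2)$. For $l\neq0$, its mean square is at most $Ce^{-cm}$ by (F2). This mean square is the squared Hilbert–Schmidt norm of the average, over $w$, of the projection onto $e_{l,w}$. So the average of $|E(\Psi_le_{l,w})|^2$ is at most $Ce^{-cm}E|\Psi_l|^2$. Since $\int_0^1\phi^2\le Cm$ and $\sum_lE|\Psi_l|^2\le1$, the average of $|E_w\Psi-E_0\Psi|^2$ is at most $Ce^{-cm}$.

The sampler in the proof of Theorem 4 expresses the $Q_j$-expectation of a query as a ratio of two such expectations, with denominator at least $c$. By Markov's inequality, for all but a fraction $Ce^{-cm}$ of the vectors $w$, this ratio is within $Ce^{-cm}$ of the mean of the query over $S$.

Fix the internal randomness of the classifier, and answer every query as if $\tilde Q_j$ were uniform on $S$. The queries and the final rule then do not depend on $w$. Take the constant $c$ in the proposition small enough, and use (9) and a union bound. For all but a fraction $Ce^{-cm}$ of the vectors $w$, all answers are valid, and the final rule has error rate at least $1/2-Ce^{-cm}$ on $(Q_1,Q_2)$. Average over $w$ and the internal randomness, and apply (9) and (10). □
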